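# The Memory–Regret Tradeoff for Online Smooth Convex Optimization with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Saha and Tewari (2011) obtained regret of order $T^{2/3}$ against smooth convex losses with a bandit algorithm that stores one vector. The algorithms that later reached $\sqrt T$ store at least a matrix. We determine the whole tradeoff between these two ends. On the unit ball of $\mathbb R^d$, against an adaptive adversary, regret $\mathcal R$ can be guaranteed with $\frac{d^2}{8}\log_2(T^2/\mathcal R^3)$ bits of memory and no fewer, up to lower order additive terms. For Lipschitz losses the answer is $\frac{d^2}{8}\log_2(T^3/\mathcal R^4)$. The optimal regret exponent therefore falls linearly with the available memory, and smoothness halves the memory needed to reach the exponent $1/2$.

## 1 INTRODUCTION

In online convex optimization (OCO), a player picks a point of a convex set in each of $T$ rounds, and an adversary picks a convex loss. The player's *regret* is its total loss minus that of the best fixed point. With full information, gradient descent has regret $O(\sqrt T)$ (Zinkevich, 2003), and all it carries between rounds is one point.

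In the bandit setting the player sees only the value of the loss at the point it played. Kleinberg (2004) and Flaxman et al. (2005) obtained regret $O(T^{3/4})$ by estimating gradients. Saha and Tewari (2011) lowered the exponent to $2/3$ for smooth losses. They also asked what price is paid for bandit information, and how that price depends on the class of losses.

If only the exponent of $T$ is counted, we now know that there is no price. Regret $\mathrm{poly}(d,\log T)\sqrt T$ is attainable without smoothness (Bubeck et al., 2017; Fokkema et al., 2024). The best bounds are $\tilde O(d^{3/2}\sqrt T)$ and hold against adaptive adversaries (Bakhtiari et al., 2026; He and Zhang, 2026). These algorithms, however, store at least a $d\times d$ matrix. Hu et al. (2016) showed that bias and variance bounds on gradient estimates cannot certify $\sqrt T$ regret, but that limits a method of analysis rather than all algorithms with a small state.

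We show that both questions of Saha and Tewari have precise answers once memory is counted.

### 1.1 Our Contributions

Give the player $\alpha d^2\log_2T$ bits, with $\alpha>0$ fixed, and let $d$ and $\log T/\log d$ grow. We prove that the minimax regret against adaptive adversaries is

$$
T^{\max\{\frac12,\ \frac23-\frac83\alpha\}+o(1)}\ \text{ for smooth losses},\qquad
T^{\max\{\frac12,\ \frac34-2\alpha\}+o(1)}\ \text{ for Lipschitz losses}.
$$

Thus the exponent $2/3$ cannot be improved even by a player that stores a full matrix with $o(\log T)$ bits per entry. The exponent $1/2$ is first reached at $\frac1{16}d^2\log_2T$ bits with smoothness, and at $\frac18d^2\log_2T$ bits without it. Our bounds are non-asymptotic and cover all four loss classes singled out by Saha and Tewari.

Our first contribution is an algorithm that attains every point of these curves. It runs a variant of the Saha–Tewari algorithm with an extra quadratic regularizer, which changes rarely and is stored in compressed form.

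Our second contribution is a matching lower bound for all randomized players, with no limit on computation. A constant factor in memory changes the exponent of the regret, so neither argument can afford to lose one.

## 2 PRELIMINARIES

Throughout, $d,T\ge4$, $K$ is the Euclidean unit ball of $\mathbb R^d$, and $K'=(1-1/T)K$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_V^2=x^\top Vx$. Logarithms are natural unless marked. The letter $C$ denotes universal constants, which may differ between occurrences.

We identify a symmetric $(d+1)\times(d+1)$ matrix $Q$ with the function $Q(x)=(x,1)^\top Q\,(x,1)$ on $\mathbb R^d$. Its upper left $d\times d$ block is called $V$. If $Q\succ0$, then $\sqrt{Q(x)}$ is a norm of $(x,1)$, and $\|x-x'\|_V$ is the corresponding distance.

### 2.1 Bandit OCO with Bounded Memory

An *$M$-bit player* has a state $S_t\in\{0,1\}^M$, with $S_1$ fixed, and a private random tape $\omega$. In round $t$:

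- The adversary chooses $f_t$ as a function of $y_1,\dots,y_{t-1}$.
- The player chooses $y_t\in K$ as a function of $(t,S_t,\omega)$.
- The player computes $S_{t+1}$ from $(t,S_t,\omega,f_t(y_t))$.

All these functions are measurable and otherwise arbitrary. As in Marsden et al. (2022), only memory kept between rounds is counted. Our algorithm will use fresh randomness in each round and will not reread the tape. The expected regret is

$$
\mathbb E\Big[\sum_{t=1}^Tf_t(y_t)-\min_{x\in K}\sum_{t=1}^Tf_t(x)\Big].
$$

### 2.2 The Barrier and the Regularized Leader

We use the self-concordant barrier $R(x)=-\log(1-\|x\|^2)$. It satisfies $0\le R\le\log T$ on $K'$, and

$$
\nabla^2R(z)=\frac{2I}{1-\|z\|^2}+\frac{4zz^\top}{(1-\|z\|^2)^2}.\tag{1}
$$

Write $\|v\|_z^2=v^\top\nabla^2R(z)v$. The next lemma is the analysis of Abernethy et al. (2008) with two negative terms retained. A negative local norm term is also used by Lee et al. (2020).

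**Lemma 1.** *Let $Q\succ0$, $\Phi=R+Q$, and*

$$x_t=\operatorname*{argmin}_{x\in K'}\ \eta\sum_{s<t}\langle g_s,x\rangle+\Phi(x).$$

*Let $\tau\ge0$ and $z=x_{\tau+1}$. Suppose $\gamma_t:=\|\nabla^2\Phi(x_t)^{-1/2}g_t\|\le1/(2\eta)$ for $t\le\tau$. Then $\|x_{t+1}-x_t\|_V\le1$ for $t\le\tau$, and for all $x\in K'$,*

$$
\eta\sum_{t\le\tau}\langle g_t,x_t-x\rangle\le\log T+2+2\eta^2\sum_{t\le\tau}\gamma_t^2+2\sqrt{Q(z)Q(x)}-Q(z)-\|x-z\|_z .
$$

*Proof.* Let $\lambda=\|x_{t+1}-x_t\|_{\nabla^2\Phi(x_t)}$. Self-concordance (Nesterov, 2004, Theorem 4.1.7) and the optimality conditions at $x_t$ and $x_{t+1}$ give

$$\frac{\lambda^2}{1+\lambda}\le\langle\nabla\Phi(x_{t+1})-\nabla\Phi(x_t),x_{t+1}-x_t\rangle\le\eta\gamma_t\lambda.$$

Hence $\lambda\le2\eta\gamma_t\le1$ and $\langle g_t,x_t-x_{t+1}\rangle\le2\eta\gamma_t^2$.

The be-the-leader inequality gives $\eta\sum_t\langle g_t,x_{t+1}-z\rangle\le\Phi(z)$. Optimality of $z$ gives $\eta\sum_t\langle g_t,z-x\rangle\le\langle\nabla\Phi(z),x-z\rangle$. By Cauchy–Schwarz,

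$$Q(z)+\langle\nabla Q(z),x-z\rangle\le2\sqrt{Q(z)Q(x)}-Q(z).$$

Finally, put $b=-\langle\nabla R(z),x-z\rangle$. The condition $\|x\|\le1$ says that $\|x-z\|^2\le(1-\|z\|^2)(1+b)$. So $b\ge-1$, and (1) gives $\|x-z\|_z^2\le2+2b+b^2\le(b+2)^2$. That is, $\langle\nabla R(z),x-z\rangle\le2-\|x-z\|_z$. Adding the bounds proves the lemma. ∎

### 2.3 One-point Estimates

Let $q=\lceil\log T\rceil$. Let $u$ have density proportional to $(1-\|u\|^2)^q$ on the unit ball. Minus the gradient of its log-density is $s(u)=2qu/(1-\|u\|^2)$. A Beta integral gives $\mathbb E(1-\|u\|^2)^{-q}=\prod_{i\le q}(1+\frac d{2i})\le d^q$, so

$$(\mathbb E\|s(u)\|^q)^{1/q}\le2qd.\tag{2}$$

Fix $0<\delta\le1/2$ and $A,V\succ0$ with $\|V^{1/2}A\|\le1$. Suppose the support of $y=x_0+\delta Au$ lies in the interior of $K$. From the single value $f(y)$ we form

$$
\begin{aligned}
\hat g&=\delta^{-1}f(y)A^{-1}s(u),\qquad \hat c=\langle\hat g,y-x_0\rangle-d\,f(y),\\
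\hat a(x)&=V^{1/2}\Big[\big((d+1)f(y)+\langle\hat g,x-y\rangle\big)(y-x_0)-f(y)(x-y)\Big].
\end{aligned}\tag{3}
$$

Let $g,c,a$ be their means. Here $g$ is a smoothed gradient, $c$ is the cost of exploring, and the affine map $a$ records curvature.

**Lemma 2.** *Let $f$ be differentiable, $1$-Lipschitz, bounded by $1$ in absolute value, and $\mu$-strongly convex on $K$, where $\mu\ge0$. For all $x\in K$,*

$$
\mathbb Ef(y)-f(x)\le\langle g,x_0-x\rangle+c-\|a(x)\|-\tfrac\mu4\|x-x_0\|^2 .
$$

*Each coordinate of $a$ satisfies $|a_i(x)|\le2+\|x\|$ on $\mathbb R^d$ and $\|\nabla a_i\|\le2\delta$. If $\nabla f$ is $1$-Lipschitz, then also $\|\nabla a_i\|\le\delta\sqrt c$.*

*Proof.* Put $U=y-x_0$ and $L(x)=f(y)+\langle\nabla f(y),x-y\rangle$. For a smooth vector field $\phi$, integration by parts gives

$$\mathbb E\langle\nabla f(y),\phi(y)\rangle=\mathbb E[\langle\hat g,\phi(y)\rangle-f(y)\operatorname{div}\phi(y)].$$

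Taking $\phi$ constant, $\phi=U$, and $\phi=U_i\,(x-y)$ yields

$$g=\mathbb E\nabla f(y),\qquad c=\mathbb E\langle\nabla f(y),U\rangle,\qquad a(x)=\mathbb E[L(x)V^{1/2}U].$$

Let $D=f(x)-L(x)\ge\frac\mu2\|x-y\|^2$. Then $\mathbb Ef(y)-f(x)=\langle g,x_0-x\rangle+c-\mathbb ED$. Since $\mathbb EU=0$ and $\|V^{1/2}U\|\le\delta$,

$$\|a(x)\|=\|\mathbb E[DV^{1/2}U]\|\le\tfrac12\mathbb ED.$$

Jensen's inequality gives $\frac\mu4\|x-x_0\|^2\le\frac12\mathbb ED$. This proves the first claim.

For the rest, $|L(x)|\le2+\|x\|$ and $\|\nabla a_i\|\le\delta\,\mathbb E\|\nabla f(y)-\nabla f(x_0)\|$. In the smooth case,

$$\|\nabla f(y)-\nabla f(x_0)\|^2\le\langle\nabla f(y)-\nabla f(x_0),U\rangle,$$

and the right side has mean $c$. To check this inequality for $f\in C^2$, write the gradient difference as $HU$ with $0\preceq H\preceq I$. The general case follows by mollification. ∎

### 2.4 Storing a Quadratic Form

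The *distance* between $Q,Q'\succ0$ is the least $\theta$ with $e^{-\theta}Q\preceq Q'\preceq e^\theta Q$. For $\chi\ge1$, let $\mathcal Q(\chi)$ consist of the symmetric $(d+1)\times(d+1)$ matrices whose eigenvalues satisfy

$$T^3\ge\lambda_1\ge\dots\ge\lambda_{d+1}\ge\tfrac12,\qquad\lambda_3\le\chi\lambda_{d-1}.$$

**Lemma 3.** *For $0<\theta\le1$, the set $\mathcal Q(\chi)$ has a $\theta$-net $\mathcal N\subset\mathcal Q(\chi)$ that contains $I$ and satisfies*

$$\log|\mathcal N|\le\frac{d^2}8\log\chi+C\big(d^2\log(d/\theta)+d\log T\big).$$

*Proof.* Let $k=d+1$. Both the distance and the measure $(\det Q)^{-(k+1)/2}dQ$ are invariant under congruence. The eigenvalue density of Lebesgue measure on symmetric matrices is proportional to $\prod_{i<j}|\lambda_i-\lambda_j|$ (Muirhead, 1982). So, after normalization, the invariant measure gives the ordered log-eigenvalues $t_i$ the density

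$$\prod_{i<j}2\sinh(|t_i-t_j|/2).$$

We use $w\le2\sinh(w/2)\le e^{w/2}$ for $w\ge0$.

Take a maximal $\theta$-separated subset containing $I$. The open balls of radius $\theta/2$ around its points are disjoint. Each has measure at least $(\theta/2k)^{k(k+1)/2}$. To see this at $I$, confine the $t_i$ to $k$ intervals of length $\theta/2k$ separated by gaps of that length.

On the union of these balls, the $t_i$ lie in a fixed interval of length $C\log T$. All but four of them lie within $1+\log\chi$ of one another. The pairwise distances among at most $d$ points of an interval of length $l$ sum to at most $d^2l/4$. The union therefore has measure at most

$$(C\log T)^k\exp\big(\tfrac{d^2}8(1+\log\chi)+Cd\log T\big).$$

Divide by the measure of one ball. ∎

## 3 SUBCLASSES OF CONVEX FUNCTIONS

We use the four classes of Saha and Tewari (2011), with the constants fixed.

1. $\mathcal F_{\rm lip}$ consists of the differentiable, convex, $1$-Lipschitz functions $K\to[-1,1]$.
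2. $\mathcal F_{\rm smth}\subset\mathcal F_{\rm lip}$ consists of those with $1$-Lipschitz gradient.
3. $\mathcal S_{\rm lip}\subset\mathcal F_{\rm lip}$ consists of those that are $\frac12$-strongly convex.
4. $\mathcal S_{\rm smth}=\mathcal F_{\rm smth}\cap\mathcal S_{\rm lip}$.

Set $\mu=0$ for the first two classes and $\mu=1/2$ for the last two. Each class has a classical algorithm that stores $O(d)$ numbers. To each class and each target regret $\mathcal R$ we attach a number $\chi$, which equals $1$ at the classical rate.

| Class | Classical rate | $\chi$ |
|---|---|---|
| $\mathcal F_{\rm lip}$ | $T^{3/4}$ (Flaxman et al., 2005) | $\max\{1,T^3/\mathcal R^4\}$ |
| $\mathcal F_{\rm smth}$ | $T^{2/3}$ (Saha and Tewari, 2011) | $\max\{1,T^2/\mathcal R^3\}$ |
| $\mathcal S_{\rm lip}$ | $T^{2/3}$ (Agarwal et al., 2010) | $\max\{1,T^2/\mathcal R^3\}$ |
| $\mathcal S_{\rm smth}$ | $T^{1/2}$ (Hazan and Levy, 2014) | $1$ |

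We will show that regret $\mathcal R$ costs $\frac{d^2}8\log_2\chi$ bits, up to an error of order

$$\Delta=d^2\log(d\log T)+d\log T.$$

Informally, a player with regret $\mathcal R$ must be able to explore with an ellipsoid whose axes differ by a factor $\sqrt\chi$. In the worst case half of the axes are long. Their span has $d^2/4$ parameters, and each must be known to $\log_2\sqrt\chi$ bits.

The closest earlier work on memory concerns offline optimization with an exact oracle, following a question of Woodworth and Srebro (2019). Marsden et al. (2022), Blanchard et al. (2023) and Menart et al. (2026) prove tradeoffs between memory and queries for convex minimization. Blanchard (2024) and Yu and Blanchard (2026) prove much steeper ones for feasibility problems. These results do not concern bandit regret, and they do not identify a leading constant.

Without any memory limit, Rajaraman and Han (2026) show that the $T^{3/4}$ rate is optimal for $d^2\le T\le d^{10/3}$. Our results concern long horizons, where an unrestricted player does much better.

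## 4 ALGORITHM AND MATCHING LOWER BOUND

Algorithm 1 works in *epochs*, each divided into *phases*. Within a phase it follows the Saha–Tewari scheme with the regularizer $R+Q$. The form $Q$ also serves as a certificate: where $Q(x)$ is large, the player is already well ahead of $x$ in this epoch. If the leader moves into that region, the player has gained enough to restart.

Restarting after negative regret goes back to Hazan and Li (2016) and Bubeck et al. (2017). One-point curvature estimates are used by Fokkema et al. (2024), Bakhtiari et al. (2026) and He and Zhang (2026). The last of these also uses a bounded radial density.

Two features keep the memory small. The spectrum of $Q$ stays narrow enough for Lemma 3. Also, a phase accumulates only one secretly chosen coordinate of $\hat a$, since storing all the running sums would take another $\Theta(d^2\log T)$ bits.

For a large universal constant $C_0$, put

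$$
P=\lceil C_0d^4\log T\rceil,\quad\theta=\frac1{10P},\quad m=300P^2,\quad\kappa=\frac\theta{4m},
$$

$$
B=\frac{\mathcal R}{8P},\quad\eta=\frac1{\kappa B},\quad\delta=\frac{P^9\sqrt T}B .
$$

Let $\mathcal N$ be the $\theta$-net of $\mathcal Q=\mathcal Q(P^{23}\chi)$ from Lemma 3.

---

**Algorithm 1: Bandit OCO with a Compressed Regularizer**

An epoch begins by setting $Q=I$ and starting a phase. A phase begins by drawing $\iota\in\{1,\dots,d\}$ uniformly. It maintains its length $\tau$ and the sums $\sum\hat g_t$, $\sum\hat c_t$, $\hat h=\sum(\hat a_t)_\iota$ and $\tau\bar x=\sum x_t$ over its own rounds.

Start an epoch, and repeat the following until $T$ rounds have been played.

1. Let $z=\operatorname{argmin}_{x\in K'}\ \eta\langle\sum\hat g_t,x\rangle+R(x)+Q(x)$.
2. *Restart.* If $Q(z)\ge m^2$, start a new epoch.
3. *Update.* Otherwise, if $\sum\hat c_t\ge B$ or $\kappa^2\nabla^2R(z)\not\preceq V$, let
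$$\Gamma(x)=B^{-2}\hat h(x)^2+\kappa^2\|x-z\|_z^2+\frac{\mu\tau}B\|x-\bar x\|^2,$$
where the last term is zero if $\tau=0$. Replace $Q$ by a point of $\mathcal N$ within distance $\theta$ of $Q+\Gamma$, and start a new phase.
4. *Play.* Otherwise, set $x_t=z$ and $A_t=(\nabla^2R(z)+2V)^{-1/2}$. Draw $u_t$ and play $y_t=x_t+\delta A_tu_t$. Compute (3) and update the sums, rounding the coefficients of each increment to multiples of $T^{-10}$.

The algorithm *gives up*, and plays $0$ from then on, if $\|s(u_t)\|>T$, if $Q+\Gamma\notin\mathcal Q$, or if an epoch completes $P$ updates.

---

Each $y_t$ lies in the Dikin ellipsoid at $x_t$, so the plays are feasible. A phase can be empty. Every epoch has at least one round, because its first leader is $0$.

**Theorem 4.** *For each of the four classes and every $\mathcal R\ge16P^{10}\sqrt T$, some player with at most*

$$\frac{d^2}8\log_2\chi+C\Delta$$

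*bits has expected regret at most $\mathcal R$ against every adaptive adversary.*

**Theorem 5.** *Let $\mathcal R\ge\sqrt T$. Suppose an $M$-bit player has expected regret at most $\mathcal R$ against every adaptive adversary with losses in $\mathcal F_{\rm smth}$. Then*

$$M\ge\frac{d^2}8\log_2\chi-C\Delta .$$

*The same holds for $\mathcal S_{\rm lip}$. For $\mathcal F_{\rm lip}$ it holds with $C\Delta/\gamma$ in place of $C\Delta$, whenever $\mathcal R\le T^{3/4-\gamma}$ with $\gamma>0$.*

**Corollary 6.** *Fix $\alpha>0$, and let $d\to\infty$ and $\log T/\log d\to\infty$. With $\lfloor\alpha d^2\log_2T\rfloor$ bits, the minimax regret is $T^{\beta+o(1)}$, where*

$$
\beta=\max\Big\{\frac12,\frac{2-8\alpha}3\Big\}\ \text{ for }\mathcal F_{\rm smth}\text{ and }\mathcal S_{\rm lip},\qquad
\beta=\max\Big\{\frac12,\frac{3-8\alpha}4\Big\}\ \text{ for }\mathcal F_{\rm lip}.
$$

Indeed, in this limit $\Delta=o(d^2\log T)$ and $P=T^{o(1)}$. Apply the two theorems with $\mathcal R=T^{\beta\pm\gamma}$ for small fixed $\gamma$. When $\beta=1/2$, use instead the standard $T^{1/2-o(1)}$ lower bound for noisy quadratics, which needs no memory limit (Shamir, 2013).

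## 5 PROOFS

### 5.1 Proof of Theorem 4

If $\mathcal R\ge T$, always play $0$. Otherwise $T\ge P^{20}$ and $1/T\le\delta\le1/2$, and we run Algorithm 1. Let $\mathbb E_t$ denote expectation over $u_t$ given the past. Let $g_t,c_t,a_t$ be the conditional means of the estimates. Within a phase, put $h=\sum(a_t)_\iota$.

**Memory.** Apart from the index of $Q$ in $\mathcal N$, the state consists of $O(d)$ numbers of size $T^{O(1)}$ on a grid of mesh $T^{-10}$. Lemma 3 gives the stated bound.

**Estimation errors.**

**Lemma 7.** *With probability at least $1-2/T$, we have $\sum_{t\le T}\|s(u_t)\|^2\le P^2T$, and the stored sums of every phase satisfy, for all $x\in\mathbb R^d$,*

$$
\Big|\sum\langle\hat g_t-g_t,x_t-x\rangle\Big|\le\theta B\sqrt{Q(x)},\qquad|\hat h(x)-h(x)|\le\theta B\sqrt{Q(x)},\qquad\Big|\sum(\hat c_t-c_t)\Big|\le\theta B.
$$

*Proof.* By (2), Minkowski's inequality and Markov's inequality, the first claim fails with probability at most $e^{-q}\le1/T$.

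In a round that is played, $Q(x_t)<m^2$ and $A_t^{-2}\preceq4\kappa^{-2}V$. Since $Q\succeq I/2$,

$$\|x-x_t\|_V\le\sqrt{Q(x)}+m\le3m\sqrt{Q(x)}.$$

Hence the three affine maps $\langle\hat g_t,x_t-x\rangle$, $\hat a_t(x)$ and $\hat c_t$ all have norm at most

$$C(d+\|s(u_t)\|)\frac m{\kappa\delta}\sqrt{Q(x)}.$$

Write each as a linear map of $Q^{1/2}(x,1)$, using the current $Q$, and subtract its conditional mean. The coefficient arrays are the increments of one martingale over the whole game. Since $m/\kappa=O(P^5)$, their Frobenius norms are at most $CP^6/\delta$ in $L^q$.

For a martingale in a Hilbert space and $q\ge2$, the $L^q$ norm of the maximal function is at most $q$ times that of the square function (Burkholder, 1988). So, with probability at least $1-e^{-q}$, the martingale stays within

$$CP^7\sqrt T/\delta=CB/P^2\le\theta B/4$$

of zero. The error of a phase is a difference of two of its values. Rounding adds at most $T^{-7}$ to this error. ∎

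We work on this event and consider the run before any giving up. Note that $\|s(u_t)\|\le P\sqrt T\le T$, so the first reason for giving up does not occur.

**Bounding the regret of a phase.** For a set of rounds, write

$$\mathrm{Reg}(x)=\sum\big(\mathbb E_tf_t(y_t)-f_t(x)\big).$$

In Lemma 1, applied to the rounded gradient estimates,

$$\sum\gamma_t^2\le4P^2T/\delta^2=4B^2/P^{16}.$$

Since $\eta=O(P^3/B)$, its hypothesis holds and $2\eta\sum\gamma_t^2\le B/2$. Also $(\log T+2)/\eta\le B/2$. A phase ends once $\sum\hat c_t\ge B$, and each $|\hat c_t|\le B/2$. Thus $\sum c_t\le2B$.

For the exact mean $\bar x$,

$$\frac\mu4\sum\|x-x_t\|^2\ge\frac{\mu\tau}4\|x-\bar x\|^2\ge\sqrt{B\mu\tau}\,\|x-\bar x\|-B.$$

Rounding $\bar x$ costs at most another $B$.

Let $z$ be the leader after the last round of the phase. Unless the phase is empty and ends in a restart, we have $\sqrt{Q(z)}\le m+1$, by the test in Step 2 and Lemma 1. Then $2\kappa\sqrt{Q(z)}\le\theta$. Combine Lemmas 1, 2 and 7, using $\sum\|a_t(x)\|\ge|h(x)|$. For all $x\in K'$ we get

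$$
\mathrm{Reg}_{\rm phase}(x)/B\le5-\kappa Q(z)+3\theta\sqrt{Q(x)}-\sqrt{\Gamma(x)},\tag{4}
$$

where $\Gamma$ is given by the formula in Step 3.

**Bounding the regret of an epoch.** We claim that just after the $i$-th update of an epoch,

$$
\mathrm{Reg}_{\rm epoch}(x)/B\le2+5i-(1-4\theta i)\sqrt{Q(x)}\qquad\text{for all }x\in K'.\tag{5}
$$

For $i=0$ this holds because $Q(x)\le2$. For the inductive step, add (4) and use

$$\sqrt Q+\sqrt\Gamma\ge\sqrt{Q+\Gamma}\ge(1-\theta)\sqrt{Q_{\rm new}}.$$

Now consider the last phase of the epoch, so that $i<P$ and $1-4\theta i\ge1/2$. There are three cases.

- The phase is nonempty and ends in a restart. Adding (4) to (5) gives $\mathrm{Reg}_{\rm epoch}/B\le7P-\kappa m^2<0$.
- The phase is empty and ends in a restart. Then $z$ minimizes $R+Q$ on $K'$, so $Q\ge m^2-\log T\ge m^2/4$ there. By (5), $\mathrm{Reg}_{\rm epoch}/B\le7P-m/4<0$.
- The game ends. Then (4) and (5) give $\mathrm{Reg}_{\rm epoch}\le7PB$.

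**Bounding the spectrum.** We show that $Q+\Gamma\in\mathcal Q$ at the $i$-th update of an epoch. Index the quantities of its phases by $j\le i$, and let

$$\bar Q_i=I+\sum_{j\le i}\Gamma_j.$$

The roundings accumulate a distance of at most $\theta P=1/10$. So $Q+\Gamma$ is within a factor $2$ of $\bar Q_i$, and the form used in phase $j$ is within a factor $2$ of $\bar Q_{j-1}$.

Define $\tilde Q$ like $\bar Q_i$, with $h_j$ in place of $\hat h_j$. Lemma 7 gives $\hat h_j^2\le2h_j^2+4\theta^2B^2\bar Q_i$. Since $4\theta^2P\le1/2$, it follows that $\bar Q_i\preceq4\tilde Q$. By Lemma 2 and (1), $\tilde Q\preceq CPT^2I$. Hence the eigenvalues of $Q+\Gamma$ lie in $[1/2,T^3]$.

Let $\bar\tau=\sum_j\tau_j\le T$ and

$$\lambda=1+\frac{\mu\bar\tau}B+\kappa^2\sum_j\frac2{1-\|z_j\|^2}.$$

Take a unit vector $v\perp z_i$. The value of the matrix $\bar Q_i$ on $(v,0)$ is at least $\lambda$.

Since Step 2 did not fire at $z_i$, we have $\kappa^2\|z_i-z_j\|_{z_j}^2\le2m^2$ for all $j\le i$. Also $\langle z_j,v\rangle=\langle z_j-z_i,v\rangle$. So (1) gives

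$$\|v\|_{z_j}^2\le\frac2{1-\|z_j\|^2}\Big(1+\frac{2m^2}{\kappa^2}\Big).$$

The value of $\tilde Q$ on $(v,0)$ is therefore at most $CP^{10}\lambda+\Omega$, where $\Omega=B^{-2}\sum_j\|\nabla h_j\|^2$.

By Lemma 2, $\|\nabla h_j\|\le2\delta\tau_j$. For smooth losses, Cauchy–Schwarz and $\sum c_t\le2B$ also give $\|\nabla h_j\|^2\le2\delta^2B\tau_j$. Since $\lambda\ge\max\{1,\mu\bar\tau/B\}$, the ratio $\Omega/\lambda$ is at most

$$
\frac{4\delta^2T^2}{B^2},\qquad\frac{2\delta^2T}B,\qquad\frac{8\delta^2T}B,\qquad4\delta^2
$$

for $\mathcal F_{\rm lip},\mathcal F_{\rm smth},\mathcal S_{\rm lip},\mathcal S_{\rm smth}$ respectively. Substituting $\delta$ and $B$ shows that each is at most $CP^{22}\chi$.

Thus $Q+\Gamma$ has condition number at most $P^{23}\chi$ on a subspace of codimension two. By eigenvalue interlacing, $Q+\Gamma\in\mathcal Q$.

**Bounding the number of updates.** This step does not condition on the event of Lemma 7. Call an update *productive* if adding $\Gamma$ multiplies $\det V$ by at least $1+1/(4d^2)$. An update with $\kappa^2\nabla^2R(z)\not\preceq V$ at least doubles $\det V$, so it is productive.

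Suppose instead that $\sum\hat c_t\ge B$. By (3), the Jacobian of $\hat a_t$ satisfies $\operatorname{tr}(\nabla\hat a_t\,V^{-1/2})=\hat c_t$. So at least one value of $\iota$ would give $\|\nabla\hat h\|_{V^{-1}}\ge B/(2d)$, allowing for rounding. The plays, the losses and the length of the phase do not depend on $\iota$. Hence the update is productive with conditional probability at least $1/d$.

We always have $\log\det V\le3d\log T$, and the roundings of an epoch lower it by at most $d\theta P\le d$ in total. An epoch therefore completes at most $32d^3\log T$ productive updates. By the Chernoff bound, it completes $P$ updates with probability at most $T^{-2}$. There are at most $T$ epochs.

**Putting it together.** With probability at least $1-3/T$, the algorithm never gives up and the total $\mathrm{Reg}(x)$ is at most $7PB$ for all $x\in K'$. Passing from $K'$ to $K$ costs at most $1$. The regret never exceeds $2T$. So its expectation is at most $7PB+7\le\mathcal R$. ∎

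### 5.2 Proof of Theorem 5

The adversary hides a weak linear signal inside a narrow tube around a random subspace. It withdraws the signal from the directions that the player has recently explored inside the tube. A player with too little memory cannot cover all directions.

The tube follows Rajaraman and Han (2026). Using a hidden subspace to consume memory is due to Marsden et al. (2022). Turning against recently used actions appears in the experts lower bound of Peng and Rubinstein (2023). The sharp constant comes from counting, digit by digit, what the player knows about the subspace.

**Parameters.** Let $\Lambda=d\log T$, and let $C_1$ be a large universal constant. We may assume $\chi\ge\Lambda^{C_1}$, since otherwise the claim is vacuous. Put

$$n=\lfloor d/2\rfloor,\qquad\epsilon=3d^2\mathcal R/T,\qquad\rho=\lfloor\sqrt\chi\,\Lambda^{-C_1/8}\rfloor,$$

and choose the remaining parameters as follows.

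| Class | $r$ | $a$ | $J$ |
|---|---|---|---|
| $\mathcal F_{\rm smth}$ | $7\sqrt\epsilon$ | $1$ | $1$ |
| $\mathcal S_{\rm lip}$ | $16\epsilon$ | $\sqrt\epsilon$ | $1$ |
| $\mathcal F_{\rm lip}$ | $16\epsilon$ | $1$ | $\lceil\log T/\log\rho\rceil$ |

Since $\mathcal R\ge\sqrt T$, we have $1/T\le\epsilon\le3d^2\chi^{-1/2}$ and $\chi^{1/4}\le\rho\le T$. In particular $J\le C\log T$, and $J\le\lceil1/\gamma\rceil$ in the last row. In all three rows,

$$
16\epsilon\le r\le a\le1,\qquad\mu a^2\le\epsilon/2,\qquad\epsilon a^2\le r^2\rho^{J+1},\tag{6}
$$

$$
\epsilon^2\big(1+r^2\rho^2T/a^2\big)\le Cd^8\Lambda^{-C_1/4}.\tag{7}
$$

Suppose that $M<\frac{d^2}8\log_2\chi-C_2J\Delta$ for a sufficiently large universal $C_2$. We will exhibit an adversary that forces regret above $\mathcal R$.

**The losses.** Let $x'$ and $x''$ be the first and second groups of $n$ coordinates of $x$. Draw independent uniform matrices $D_1,\dots,D_J\in\{0,\dots,\rho-1\}^{n\times n}$, and set

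$$W=\frac1n\sum_{j=1}^J\rho^{-j}D_j,\qquad N(x)=\sqrt{\frac{\|x'\|^2}{a^2}+\frac{\|x''-Wx'\|^2}{r^2}}.$$

Then $\|W\|\le1$, and $N$ is $(2/r)$-Lipschitz. Two values of $W$ that share their first $j$ digits differ by at most $\rho^{-j}$ in norm.

Independently, draw a uniform unit vector $v\in\mathbb R^n$ and Gaussian offsets $\xi_t$ with mean zero and variance $\sigma^2=1/(64\log T)$. Let $\Pi_t$ be an orthogonal projection of $\mathbb R^n$, defined below from $W$ and the earlier plays. Put

$$
\ell_t(x)=\langle v,\Pi_tx'\rangle/a,\qquad F_t=\ell_t+\psi(2N-3-\ell_t),\qquad F^0=\psi(2N-3).
$$

Here $\psi(w)$ equals $0$ for $w\le0$, equals $w^2/2$ on $[0,1]$, and equals $w-\frac12$ for $w\ge1$. The *signal game* has losses

$$f_t(x)=\epsilon F_t(x)+\tfrac\mu2\|x\|^2+\xi_t.$$

The *null game* uses $F^0$ in place of $F_t$. We extend the player arbitrarily to all real feedback.

Since $|\ell_t|\le N$, we have $F_t=\ell_t$ where $N\le1$, and $F_t=F^0=2N-\frac72$ where $N\ge4$. Since $0\le\psi'\le1$ and $\psi\ge0$,

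$$
|F_t-F^0|\le|\ell_t|\,\mathbf 1\{N<4\},\qquad F_t\ge\ell_t\,\mathbf 1\{N<4\}.\tag{8}
$$

The functions $F_t$ and $F^0$ are convex and differentiable, vanish at $0$, and are $(4/r)$-Lipschitz. The term $\psi$ is active only where $N>1$, and there $\nabla^2N\preceq4r^{-2}I$. Their gradients are therefore Lipschitz with constant $(6/r)^2+8/r^2=44/r^2$.

So in both games the losses belong to the required class, provided all $|\xi_t|\le1/2$. This fails with probability at most $2T^{-7}$. The offsets cancel in the regret, which is at most $2T$ in absolute value.

It thus suffices to show that one of the games has expected regret at least $\epsilon T/d^2=3\mathcal R$. Averaging then gives fixed admissible $(W,v,\xi)$ with expected regret above $\mathcal R$. By comparing with $x=0$ in the null game, we may assume that

$$\sum_t\mathbb E_0F^0(y_t)\le T,\tag{9}$$

where $\mathbb E_0$ refers to the null game.

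**The projections.** Call round $t$ a *hit* if $N(y_t)<4$. For each $j\le J$, cut time into blocks along a grid of spacing

$$\tau_j=\lceil\rho^{j-1}/\epsilon\rceil.$$

The shifts of these grids will be chosen later. Put $\nu_j=r\rho^j$.

Layer $j$ keeps a basis of $\mathbb R^n$, which is reset to $\nu_je_1,\dots,\nu_je_n$ at the start of each block. After a hit, expand $y_t'$ in this basis. If some coefficient exceeds $2$ in absolute value, $y_t'$ replaces the first such basis vector. This is the barycentric spanner update of Awerbuch and Kleinberg (2004). Each replacement at least doubles the absolute determinant, so a block has at most $n\log_2T$ replacements.

Let $Y_{j,t}$ be the basis matrix before round $t$, with its never-replaced columns set to zero. Let $U_{j,t}$ be the span of its left singular vectors with singular value above $\nu_j$. Define $\Pi_t$ as the projection onto the orthogonal complement of $\sum_jU_{j,t}$.

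**The two games are close.** The basis matrix differs from $Y_{j,t}$ by at most $\nu_j$ in norm. So its product with $\Pi_t$ has norm at most $2\nu_j$. Consequently, a hit with $\|\Pi_ty_t'\|>4\sqrt n\,\nu_j$ causes a replacement in layer $j$.

Charge each hit to the largest $j$ for which this inequality holds. We bound $\|\Pi_ty_t'\|^2$ in three cases.

- For an uncharged hit, it is at most $16nr^2\rho^2$.
- For a hit charged to $j<J$, use $\|y_t'\|\le1$. It is at most $4\sqrt n\,\nu_{j+1}\le4\sqrt n\,r^2\rho^2\tau_j$.
- For a hit charged to $J$, it is at most $16a^2\le16r^2\rho^2\tau_J$, by (6).

The bound $16a^2$ holds for every hit, and layer $j$ has at most $T/\tau_j+2$ blocks. So for every sequence of plays,

$$\sum_{\text{hits }t}\|\Pi_ty_t'\|^2\le CJn^2(\log T)\,(r^2\rho^2T+a^2).$$

By (8) and the chain rule, the relative entropy between the two games, given $(W,v,\omega)$, is at most $\epsilon^2/(2\sigma^2a^2)$ times this bound. By (7), it is at most $C\Lambda^{10-C_1/4}$. For large $C_1$, Pinsker's inequality shows that the joint laws of $(W,v,\omega,\text{feedback})$ in the two games satisfy

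$$\mathrm{TV}\le\frac1{10d^2}.\tag{10}$$

**Memory limits the explored dimension.**

**Lemma 8.** *Under (9), the shifts can be chosen so that*

$$\frac{n\log\rho}T\sum_{t=1}^T\sum_{j=1}^J\mathbb E_0\dim U_{j,t}\le M\log2+CJ\Delta .$$

*Proof.* We work in the null game, whose law does not depend on the shifts. Let

$$I_j(s)=I(D_j;S_s\mid D_{<j},\omega).$$

Then $I_j(1)=0$, and the chain rule gives $\sum_jI_j(s)\le M\log2$ for every $s$.

Let $s_j(t)$ be the first round of the block of layer $j$ that contains $t$. Averaged over the $\tau_j$ shifts, $\sum_tI_j(s_j(t))$ is at most $\sum_sI_j(s)$. Choose a shift that does at least as well as the average. Then

$$\frac1T\sum_t\sum_jI_j(s_j(t))\le M\log2.\tag{11}$$

Fix $j$ and $t$, and write $s=s_j(t)$. Given $(D_{<j},\omega)$, the digit $D_j$ has entropy $n^2\log\rho$. We reveal three things in turn.

1. *The state $S_s$.* It carries information $I_j(s)$ about $D_j$.

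2. *The feedback of rounds $s,\dots,t-1$.* Before such a round $i$, the revealed data determine $y_i$. The unknown part of the mean feedback is $\epsilon F^0(y_i)$. It is nonnegative and confined to an interval of length $2\epsilon\rho^{1-j}/r\le\rho^{1-j}$. Its conditional variance is therefore at most $\rho^{1-j}$ times its conditional mean. By the Gaussian channel bound, round $i$ carries information at most
$$\frac{\epsilon\rho^{1-j}}{2\sigma^2}\,\mathbb E_0F^0(y_i).$$
Sum over $i$ and average over $t$. By (9), the result is at most $\epsilon\rho^{1-j}\tau_j/(2\sigma^2)\le C\log T$.

3. *The round, if any, that supplied each column of $Y_{j,t}$.* This carries information at most $n\log(T+1)$.

The revealed data now determine $Y=Y_{j,t}$ and $k=\dim U_{j,t}$. They also determine the matrix $Z$ whose columns are the matching vectors $y_i''$, with zeros for never-replaced columns. Since all the supplying rounds were hits, $\|WY-Z\|\le4r\sqrt n$.

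A unit vector $w\in U_{j,t}$ equals $Yb$ for some $b$ with $\|b\|\le1/\nu_j$. Hence any two matrices $W,\tilde W$ consistent with the revealed data satisfy $\|(W-\tilde W)w\|\le8\sqrt n\,\rho^{-j}$. They share $D_{<j}$, so

$$\|(D_j-\tilde D_j)w\|\le9n^{3/2}.$$

Each row of $D_j-\tilde D_j$ is thus an integer vector of norm at most $\rho\sqrt n$, whose projection on $U_{j,t}$ has norm at most $9n^{3/2}$. The unit cubes around such vectors fit in a box with $k$ sides of length $20n^{3/2}$ and $n-k$ sides of length $3\rho\sqrt n$. So each row has at most $(20n^{3/2})^n\rho^{n-k}$ possible values.

The remaining entropy of $D_j$ is therefore at most

$$n(n-\mathbb E_0k)\log\rho+Cn^2\log n.$$

It follows that $n\,\mathbb E_0k\,\log\rho$ is at most the information revealed plus $Cn^2\log n$. Average over $t$, sum over $j$, and apply (11). ∎

**Putting it together.** We have

$$n(n-1)\log_2\rho\ge\frac{d^2}8\log_2\chi-C\Delta.$$

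For large $C_2$, our assumption on $M$ and Lemma 8 show that $\sum_j\dim U_{j,t}$ is at most $n-1$ on average. Hence

$$\sum_t\mathbb E_0\operatorname{rank}\Pi_t\ge T.\tag{12}$$

Take the comparator $x_\star=-\frac an(v,Wv)\in K$, padded with a zero if $d$ is odd. It has $N(x_\star)=1/n$, so $F_t(x_\star)=-\|\Pi_tv\|^2/n$. By (6), $\frac\mu2\|x_\star\|^2\le\epsilon/(2n^2)$. By (8), the regret in the signal game is at least $\epsilon\,\Xi$, where

$$
\Xi=\sum_t\Big(\ell_t(y_t)\mathbf 1\{t\text{ is a hit}\}+\frac{\|\Pi_tv\|^2}n-\frac1{2n^2}\Big),\qquad|\Xi|\le5T.
$$

In the null game, $v$ is independent of $W$, the plays and the projections. The first term therefore has mean zero, and $\mathbb E_0\|\Pi_tv\|^2=\mathbb E_0\operatorname{rank}\Pi_t/n$. By (12),

$$\mathbb E_0\Xi\ge\frac T{2n^2}\ge\frac{2T}{d^2}.$$

By (10), the mean of $\Xi$ in the signal game is at least $T/d^2$. That game has expected regret at least $\epsilon T/d^2$, as required. ∎

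## 6 DISCUSSION

With full information, one vector of memory suffices for $\sqrt T$ regret. With bandit feedback and an adaptive adversary, the same exponent costs $(\frac18+o(1))d^2\log_2T$ bits. Smoothness or strong convexity alone halves this cost, and the two together remove its leading term. The classical exponents $3/4$ and $2/3$ are the low-memory endpoints of the optimal curves.

Our results have three limitations. First, Theorem 4 covers the oblivious adversary of Saha and Tewari, but Theorem 5 uses adaptivity, and we do not determine the oblivious tradeoff. Second, we have not optimized the polynomial factors in $d$, and we make no claim about the time needed to round to the net. Third, the spectral bound uses the barrier of the Euclidean ball. On other bodies, remembering the relevant part of the boundary may itself take a quadratic number of bits.

## References

J. Abernethy, E. Hazan, and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. In *COLT*, 2008.

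A. Agarwal, O. Dekel, and L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. In *COLT*, 2010. Long version.

B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. In *STOC*, 2004.

A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.

M. Blanchard, J. Zhang, and P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal. arXiv:2302.04963, 2023.

S. Bubeck, Y. T. Lee, and R. Eldan. Kernel-based methods for bandit convex optimization. In *STOC*, 2017.

D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 157–158, 1988.

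A. Flaxman, A. T. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. In *SODA*, 2005.

H. Fokkema, D. van der Hoeven, T. Lattimore, and J. J. Mayo. Online Newton method for bandit convex optimisation. In *COLT*, 2024.

E. Hazan and K. Levy. Bandit convex optimization: Towards tight bounds. In *NIPS*, 2014.

E. Hazan and Y. Li. An optimal algorithm for bandit convex optimization. arXiv:1603.04350, 2016.

L. He and L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.

X. Hu, L. A. Prashanth, A. György, and C. Szepesvári. (Bandit) convex optimization with biased noisy gradient oracles. In *AISTATS*, 2016.

R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. In *NIPS*, 2004.

C.-W. Lee, H. Luo, C.-Y. Wei, and M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. In *NeurIPS*, 2020.

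A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. In *COLT*, 2022.

M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673, 2023.

N. Rajaraman and Y. Han. The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

A. Saha and A. Tewari. Improved regret guarantees for online smooth convex optimization with bandit feedback. In *AISTATS*, 2011.

O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. In *COLT*, 2013.

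B. Woodworth and N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. In *COLT*, 2019.

J. Yu and M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
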